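# Minimax Regret in Adversarial MDPs with Arbitrarily Many Stochastic Hard Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic constrained Markov decision processes with adversarial losses, unknown transitions and bandit feedback, in which $m$ stochastic constraints must hold in every episode. Given a baseline policy with margin $d$, Zuo and Stradi (2026) attain regret $\widetilde{\mathcal O}(L^2|X|\sqrt{|A|T}/\rho+L^2|X|^3|A|/(d\rho))$, where $\rho$ is the unknown Slater margin. They show that the dependence on $T,d,\rho$ is tight. We improve both terms and obtain
$$\widetilde{\mathcal O}\left(\frac{L^2\sqrt{|X||A|T}}{\rho}+\frac{L^3|X||A|}{d\rho}\right)$$
under the same assumptions. The bound holds with high probability against adaptive adversaries, has no further lower-order term, and depends on $m$ only through logarithms. A matching lower bound shows that it is optimal in $T,d,\rho,|X|,|A|$ and $L$ simultaneously, up to logarithmic factors, for every number of episodes.

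## 1 Introduction

Adversarial Markov decision processes (MDPs) model reinforcement learning tasks whose dynamics stay fixed while the objective changes between episodes (Jin et al., 2020). Constrained MDPs (CMDPs) add budgets on expected costs (Altman, 1999). The constraints are *hard* if, with high probability, no episode exceeds a budget, including the episodes spent on exploration.

Learning under hard constraints usually starts from a strictly feasible baseline policy. Two margins then matter. The first is the known slack $d$ of the baseline. The second is the Slater margin $\rho\ge d$, the best slack of any policy. Zuo and Stradi (2026) separated their roles: $\rho$ governs the $\sqrt T$ term of the regret, while $d$ only enters a one-time cost of order $1/(d\rho)$.

Their lower bound uses one step and three actions, so it does not show how either term grows with the number of states $|X|$, the number of actions $|A|$, or the episode length $L$. This leads to the following question.

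> *What is the minimax regret under hard constraints as a joint function of the two margins and the size of the CMDP, for any number of constraints and episodes?*

We answer it, up to logarithmic factors, with *Margin-Adaptive Certified Flow Search* (MA-CFS) and a new lower bound.

**Table 1.** Regret with zero violation for adversarial losses, omitting logarithmic factors.

| Result | $\sqrt T$ term | Additive term |
|---|---|---|
| S-OPS (Stradi et al., 2025), as analyzed by Zuo and Stradi (2026) | $L^2\lvert X\rvert\sqrt{\lvert A\rvert T}/d$ | $L\lvert X\rvert^3\lvert A\rvert/d$ |
| MA-OPS (Zuo and Stradi, 2026) | $L^2\lvert X\rvert\sqrt{\lvert A\rvert T}/\rho$ | $L^2\lvert X\rvert^3\lvert A\rvert/(d\rho)$ |
| Lower bound (Zuo and Stradi, 2026) | $\sqrt T/\rho$ | $1/(d\rho)$ |
| **MA-CFS (Theorem 2)** | $L^2\sqrt{\lvert X\rvert\lvert A\rvert T}/\rho$ | $L^3\lvert X\rvert\lvert A\rvert/(d\rho)$ |
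| **Lower bound (Theorem 4)** | $L^2\sqrt{\lvert X\rvert\lvert A\rvert T}/\rho$ | $L^3\lvert X\rvert\lvert A\rvert/(d\rho)$ |

### 1.1 Original Contribution

- **Regret minimization with certificates.** We design a learner that announces upper bounds on all $m$ costs of each policy before executing it. Over $N$ rounds, its regret plus the total error of these bounds is $\widetilde{\mathcal O}(L\sqrt{|X||A|N})$ (Theorem 1).
- **Faster safe baseline search.** MA-CFS safely finds a policy with margin $\rho/2$ in $\widetilde{\mathcal O}(L^2|X||A|/(d\rho))$ episodes, a factor $|X|$ fewer than MA-OPS (Theorem 3).
- **Learning guarantees.** Relative to MA-OPS, the leading regret term shrinks by $\sqrt{|X|}$ and the additive term by $|X|^2/L$, for any number of constraints (Theorem 2).
- **Matching lower bound.** Both terms are necessary in all six parameters, already with one constraint (Theorem 4).

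### 1.2 Related Work

Hard constraints with stochastic losses were studied by Liu et al. (2021), Bura et al. (2022) and Yu et al. (2025). Stradi et al. (2025) introduced the version with adversarial losses. The closest work is Zuo and Stradi (2026). From these last two papers we take the mixing with a baseline, the two-phase design, and the accounting of baseline episodes through execution probabilities. Their cost bounds come from transition confidence sets, which produce the extra factors of $|X|$. We use no such sets.

For unconstrained adversarial MDPs, Kulkarni et al. (2026) obtained $\sqrt{|X|}$ dependence by delaying the use of observed losses. Li and Tsuchiya (2026) and Zhang (2026) then reached the leading term $L\sqrt{|X||A|T}$. These two guarantees assume losses fixed in advance, carry polynomial additive terms, and do not certify costs, so we cannot use them as subroutines. We do borrow their ideas. Our temporal-difference correction is an exponential version of that of Li and Tsuchiya. Fixed-policy blocks and a second-order correction of the loss estimate appear in Zhang's algorithm. Both papers combine entropy with a barrier.

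Several other tools have precedents. The bonus used for high probability follows Lee et al. (2020) and Zimmert and Lattimore (2022). The damped loss estimate is a form of implicit exploration (Neu, 2015). Replaying logged data from per-state queues with rejection sampling is due to Mandel et al. (2016). Randomizing a hypothesis so that data can be reused is the idea behind PAC-Bayesian bounds (McAllester, 1999). Our main new step is to make the learner gain regret whenever it leaves a small ball of policies, and to certify a whole ball at the Monte Carlo rate.

## 2 Preliminaries

We use the model of Zuo and Stradi (2026). The states are partitioned into layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$, and an unknown kernel $P$ moves between consecutive layers. We write $Y=(X\setminus\{x_L\})\times A$, denote pairs by $y=(x,a)$, and set
$$K=|X||A|.$$
The occupancy $q^{P,\pi}(y)$ is the probability that policy $\pi$ visits $y$. The set of occupancies is $\Delta(P)$, and each of its elements is induced by a Markov policy. Products and ratios of vectors are entrywise.

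At the start of episode $t$, an adversary who sees the past chooses $\ell_t\in[0,1]^Y$. A cost matrix with columns $g_{t,1},\dots,g_{t,m}\in[0,1]^Y$ is drawn from a fixed unknown distribution with mean $G=[g_1,\dots,g_m]$. It is independent of the past, of $\ell_t$, and of the randomness generating the current trajectory. The learner may randomize over Markov policies, and $q_t$ is the occupancy of this mixture. It observes the trajectory and the losses and costs along it.

### 2.1 Online CMDPs with Hard Constraints

Given thresholds $\alpha\in[0,L]^m$, the learner must ensure $G^\top q_t\le\alpha$ for all $t$. Its regret is
$$R_T=\max_{q\in\Delta(P):\,G^\top q\le\alpha}\ \sum_{t=1}^T\ell_t^\top(q_t-q).$$

**Assumption 1.** The learner is given a Markov policy $\pi^\diamond$ and $\beta\in[0,L]^m$ with $G^\top q^{P,\pi^\diamond}\le\beta<\alpha$.

The initial margin is $d=\min_i(\alpha_i-\beta_i)$. The Slater margin is $\rho=\max_{q\in\Delta(P)}\min_i(\alpha_i-g_i^\top q)$. Thus $0<d\le\rho\le L$.

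## 3 Regret Minimization with Cost Certificates

We first solve an auxiliary problem with no safety requirement. In each *round* $n\in[N]$:

1. The learner announces a Markov policy $\widehat\pi_n$ and a *certificate* $w_n\in[0,L]^m$.
2. An adaptive adversary fixes the distribution of a vector $c_n\in[0,1]^Y$, with mean $\bar c_n$.
3. The learner executes $\widehat\pi_n$ and observes $c_n$ and the constraint costs along the trajectory.

Given the past, $c_n$ is independent of the trajectory. It may depend on the current costs. Let $I_n(y)$ indicate a visit to $y$, and let $q_n=q^{P,\widehat\pi_n}$. Subscript $n$ always refers to rounds and $t$ to episodes.

### 3.1 Certified Flow Search (CFS)

The parameters are
$$\iota=\Big\lceil 8\ln\frac{8mKN}{\delta}\Big\rceil,\quad B=\Big\lceil\frac KL\Big\rceil,\quad \theta=\frac1L\sqrt{\frac KN},\quad \epsilon=16\theta L,\quad \eta=\frac{\theta}{1000\iota},\quad \gamma=e^{-\iota},\quad\sigma=\frac1{2\iota}.$$

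**Flows.** A flow gives a weight $\mu(y,x')\ge0$ to each pair $y$ and each state $x'$ of the next layer. Its marginals are $\mu(y)=\sum_{x'}\mu(y,x')$ and $\mu(x)=\sum_a\mu(x,a)$. Let $\mathcal Q$ be the polytope of flows with
$$\mu(y)\ge\gamma,\qquad \mu(x)=\mathbf 1\{x=x_0\}+|A|\gamma+\sum_y\mu(y,x)\quad(x\ne x_L).$$
It does not depend on the data, and each layer has mass at most $1+K\gamma\le2$. A flow induces the policy $\pi^\mu(a|x)=\mu(x,a)/\mu(x)$ and the kernel $p^\mu(x'|y)=\mu(y,x')/\mu(y)$. We use the regularizer
$$\Psi(\mu)=B\sum_{y,x'}\mu(y,x')\ln\mu(y,x')-\iota\sum_y\ln\sum_{x'}\mu(y,x')^{1-1/\iota},$$
with Bregman divergence $D$. Define $\operatorname{mid}(\mu,\nu)=\arg\min_{\mu'\in\mathcal Q}\{D(\mu',\mu)+D(\mu',\nu)\}$.

CFS keeps a running flow $\mu_n$, an executed flow $\nu_n$ and an anchor $\bar\nu_n$. The executed flow is constant within a *block*, and the anchor is constant within an *epoch*. The vector $S_n\in\mathbb R^Y$ stores the losses seen in the current block.

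**Algorithm 1: CFS$(N,\delta)$.** Set $\mu_1=\nu_1=\bar\nu_1=\arg\min_{\mathcal Q}\Psi$ and $S_1=0$. In round $n$:

1. Announce $\widehat\pi_n=\pi^{\nu_n}$ and the certificate $w_n$ in (3). Observe the feedback.
2. Compute $\mu_n^+=\arg\min_{\mu\in\mathcal Q}\{\eta\langle\mu,\widehat c_n\rangle+D(\mu,\mu_n)\}$, with $\widehat c_n$ from (1).
3. Draw $\chi_n\sim\operatorname{Bernoulli}(1/(B+1))$. If $\chi_n=0$, set $\mu_{n+1}=\mu_n^+$ and $S_{n+1}=S_n+I_nc_n/B$, and keep the other two flows.
4. If $\chi_n=1$, end the block. Set $S_{n+1}=0$ and $\nu'=\operatorname{mid}(\mu_n^+,\nu_n)$.
   - If $\sum_y(\nu'(y)/\bar\nu_n(y)-1)^2\le\sigma^2/4$, set $\mu_{n+1}=\nu_{n+1}=\nu'$ and keep the anchor.
   - Otherwise, end the epoch and set all three flows to $\operatorname{mid}(\nu',\bar\nu_n)$.

**Loss estimation.** Let $p_n=p^{\mu_n}$ and define, on $Y$,
$$v_n=\frac{S_n}{\mu_n+\epsilon S_n},\qquad f_n=v_n+\epsilon v_n^2 .$$
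Starting from $Z_n(x_L)=1$, compute backwards
$$\bar Z_n(y)=\sum_{x'}p_n(x'|y)Z_n(x'),\qquad Z_n(x)=\sum_a\widehat\pi_n(a|x)\,e^{\theta f_n(x,a)}\bar Z_n(x,a),$$
and put $r_n(y,x')=\sqrt{Z_n(x')/\bar Z_n(y)}$. If $y$ is visited and followed by $x^+$, set
$$h_n(y,x')=\frac2\theta\big(r_n(y,x^+)-r_n(y,x')\big)-v_n(y).$$
Otherwise set $h_n(y,\cdot)=0$. Let $\underline\mu_n(y)=\min_{l\le n}\mu_l(y)$ and $b_n=\frac{128\iota}{\theta}(1/\underline\mu_n-1/\underline\mu_{n-1})$, with $1/\underline\mu_0=0$. The estimator is
$$\widehat c_n(y,x')=2v_n(y)-\epsilon v_n(y)^2+\frac{h_n(y,x')-\frac{\theta}{64}h_n(y,x')^2}{\mu_n(y)}-b_n(y).\tag{1}$$

**Certificates.** Let $\bar\pi$ be the policy of the current anchor. For $z\in\mathbb R^Y$, define
$$\pi_z(a|x)=\bar\pi(a|x)\Big(1+z(x,a)-\sum_{a'}\bar\pi(a'|x)z(x,a')\Big).$$
Substitution and the test in Step 4 give
$$\widehat\pi_n=\pi_{z_n},\qquad z_n(x,a)=\Big(\frac{\nu_n(x,a)}{\bar\nu_n(x,a)}-1\Big)\frac{\bar\nu_n(x)}{\nu_n(x)},\qquad\|z_n\|_2\le\sigma.\tag{2}$$

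CFS *retains* the trajectory of round $n$ with probability $\min\{1,\frac12\prod_k\bar\pi(a_k|x_k)/\widehat\pi_n(a_k|x_k)\}$. Suppose that $2u$ or $2u+1$ trajectories were retained in the current epoch before round $n$. If $u<128\iota$, set $w_{n,i}=L$ for all $i$.

Otherwise, let $X^\circ$ be the set of nonterminal states visited at least $128\iota$ times by the first $u$ retained trajectories. It contains $x_0$. Cut the next $u$ trajectories at the states of $X^\circ$, and append each piece to a queue at its starting state. A *replay* starts from the full queues and proceeds as follows.

- Draw independent signs $s(y)\in\{\pm1\}$ with mean $z_n(y)/\sigma$ for $y\in X^\circ\times A$. Set $s(y)=0$ elsewhere.
- Build $\lfloor u/128\rfloor$ trajectories from $x_0$. At $x\in X^\circ$, remove pieces from the queue until one is accepted, and follow it. A piece with first action $a$ is accepted with probability $\pi_{\sigma s}(a|x)/(2\bar\pi(a|x))$.
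- Return the empirical occupancy of these trajectories, or zero if a queue runs out.

Let $\widehat q_n$ be the average of $u$ independent replays. Let $\widehat g_{n-1,i}$ be the empirical costs from all earlier rounds, with value zero at unvisited pairs. With $\xi_{n-1}(y)=\sqrt{\iota/\max\{1,\sum_{l<n}I_l(y)\}}$, the certificate is
$$w_{n,i}=\min\Big\{L,\ (\widehat g_{n-1,i}+\xi_{n-1})^\top\widehat q_n+16L\sqrt{\iota/u}\Big\}.\tag{3}$$

Each round solves at most three convex programs over $\mathcal Q$ and performs polynomially many other operations.

### 3.2 Regret Guarantee

**Theorem 1 (Regret and certificates).** *There is a universal constant $C_0$ such that, for all $N\ge1$ and $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. We have $G^\top q_n\le w_n$ for all $n\in[N]$, and for all $q\in\Delta(P)$,*
$$\sum_{n=1}^N\bar c_n^\top(q_n-q)+\sum_{n=1}^N\|w_n-G^\top q_n\|_\infty\le\mathcal R(N,\delta):=C_0\,\iota^3L\sqrt{KN}.$$

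The theorem bounds only the sum of the two quantities. An adversary may force inaccurate certificates, but only by conceding negative regret.

### 3.3 Proof Sketch

Let $J$ be the number of completed epochs. Each merge in Step 4 lowers the mirror descent potential for every comparator. This gives a negative regret term proportional to $J$.

**Lemma 3.1.** *If $N\ge K$, then with probability at least $1-\delta/2$, for all $q\in\Delta(P)$,*
$$\sum_n\bar c_n^\top(q_n-q)\le\mathcal O(\iota^3L\sqrt{KN})-\frac{J}{2\iota\theta}.$$

Within an epoch, every executed policy is an average of random sign perturbations of $\bar\pi$. By hypercontractivity, these perturbations rarely increase the probability of a frequent state by more than a constant factor. They can therefore be replayed from the anchor's data. A change of measure on the signs makes the error bound uniform over the ball (2).

**Lemma 3.2.** *With probability at least $1-\delta/2$, we have $G^\top q_n\le w_n$ for all $n$, and*
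$$\sum_n\|w_n-G^\top q_n\|_\infty\le\mathcal O\big(L\sqrt{\iota(J+1)N}+\iota^{3/2}\sqrt{LKN}\big).$$

The lemmas are proved in Appendices B and C, and together they imply Theorem 1. Indeed, for any constant $C$,
$$CL\sqrt{\iota JN}\le\frac{J}{2\iota\theta}+\frac{C^2\iota^2}{2}\,\theta L^2N,\qquad\text{and}\qquad\theta L^2N=L\sqrt{KN}.$$
If $N<K$, the left-hand side in Theorem 1 is trivially at most $2LN\le2L\sqrt{KN}$.

## 4 MA-CFS: How to Turn Certificates into Safety

**Safe exploration.** Suppose a baseline with known margin $\widehat d>0$ is available. For a round of CFS, define
$$\underline\rho_n=\min_i(\alpha_i-w_{n,i}),\qquad e_n=\max\{0,-\underline\rho_n\},$$
and let $i_n$ attain the minimum. In each episode, execute the baseline with probability $e_n/(e_n+\widehat d)$, and $\widehat\pi_n$ otherwise. CFS is paused during baseline episodes. Round $n$ takes place in the first episode $\tau_n$ that executes $\widehat\pi_n$. If the certificate is valid, then in all these episodes
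$$g_i^\top q_t-\alpha_i\le-\frac{e_n}{e_n+\widehat d}\,\widehat d+\frac{\widehat d}{e_n+\widehat d}\,e_n=0.\tag{4}$$

**Algorithm 2: MA-CFS.** Run the following two phases until episode $T$.

1. *Baseline search.* For stages $j=1,2,\dots$, let $N_j=2^j$, $\delta_j=2^{-j-2}\delta$ and $\mathcal R_j=\mathcal R(N_j,\delta_j)$. Run a fresh CFS$(N_j,\delta_j)$ with baseline $\pi^\diamond$, margin $d$, and losses $c_n=g_{\tau_n,i_n}$. If $\max_n\underline\rho_n\ge\mathcal R_j/N_j$ at the end of the stage, stop. The new baseline is a policy $\widehat\pi_n$ attaining this maximum, and its known margin is $\widehat d=\underline\rho_n$.
2. *Loss minimization.* Run a fresh CFS$(T,\delta/4)$ with the new baseline and losses
$$c_n=\frac12\Big(\frac{\ell_{\tau_n}}{\Lambda}+\mathbf 1\{e_n>0\}\,g_{\tau_n,i_n}\Big),\qquad\Lambda=\frac{4L}{\widehat d}.$$

## 5 Theoretical Guarantees

### 5.1 Main Result

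**Theorem 2 (Regret and constraint violation).** *Under Assumption 1, for all $T\ge1$, $m\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, MA-CFS satisfies $G^\top q_t\le\alpha$ for all $t\in[T]$ and*
$$R_T\le\mathcal O\left(\frac{L^2\sqrt{|X||A|T}}{\rho}\ln^3\frac{m|X||A|T}{\delta}+\frac{L^3|X||A|}{d\rho}\ln^6\frac{mL|X||A|}{\rho\delta}\right).$$

**Remark.** Since $L<|X|$, both terms improve on Theorem 2 of Zuo and Stradi (2026) for all parameter values, up to logarithmic factors. As in their result, $\rho$ is unknown to the algorithm and the additive term does not involve $T$. Our logarithmic exponents are larger than theirs, and we have not optimized them.

### 5.2 Proof Analysis

During the search, Theorem 1 bounds $\sum_n(\rho-\underline\rho_n)$. This sum controls both the stopping time and the number of baseline episodes.

**Theorem 3 (Safe baseline search).** *Let the search run without the limit $T$. With probability at least $1-\delta/2$, all its episodes are feasible and it stops after*
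$$\tau\le\mathcal O\left(\frac{L^2|X||A|}{d\rho}\ln^6\frac{mL|X||A|}{\rho\delta}\right)$$
*episodes. On the same event, the returned policy has slack at least $\widehat d\ge\rho/2$ in every constraint.*

In the second phase, the baseline episodes cost about $\Lambda\sum_ne_n$. The term $g_{\tau_n,i_n}$ in $c_n$ charges this cost to the regret and certificate error of CFS, which gives a total of order $\Lambda\mathcal R(T,\delta/4)$. Appendix D contains both proofs.

## 6 Regret Lower Bound

**Theorem 4 (Lower bound on the regret).** *Let $L\ge8$, $|A|\ge2$, $6L\le|X|\le|A|^{L/2-1}$, $0<d\le\rho\le L/24$ and $T\ge1$. Consider an algorithm that, on every instance with these sizes and margins, is feasible in all episodes with probability at least $1-\delta$. There is such an instance, with $m=1$ and a fixed loss vector, on which with probability at least $3/4-\delta$,*
$$R_T=\Omega\left(\min\left\{LT,\ \frac{L^2\sqrt{|X||A|T}}{\rho}+\frac{L^3|X||A|}{d\rho}\right\}\right).$$

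Since $R_T\le LT$ always holds, Theorems 2 and 4 match up to logarithmic factors for every $T$ in this parameter range. The proof, in Appendix E, combines the stopped change of measure of Zuo and Stradi (2026) with a tree construction in the style of Domingues et al. (2021).

## Appendix A. Concentration Bounds and the Regularizer

### A.1 Standard Inequalities

We use the Hoeffding, Chernoff, Azuma and Freedman inequalities. We also use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^a$ with probability at most $e^{-a}$. It yields the following bounds for adapted $U_n\in[0,b]$ with conditional means $\bar U_n$. Each holds for all prefixes at once with probability at least $1-e^{-a}$:
$$\sum U_n\le2\sum\bar U_n+ba,\qquad\sum\bar U_n\le2\sum U_n+2ba.\tag{A.1}$$

We need the Bonami hypercontractive inequality (O'Donnell, 2014, Chapters 9–10). Let $F$ be a multilinear polynomial and $s$ a vector of independent uniform signs. If $1<a\le b$ and $0\le\varrho\le\sqrt{(a-1)/(b-1)}$, then
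$$\|F(\varrho s)\|_{L^b}\le\|F(s)\|_{L^a}.\tag{A.2}$$

### A.2 Properties of the Regularizer

Both parts of $\Psi$ are convex. The polytope $\mathcal Q$ contains a positive flow, and the partial derivatives of $\Psi$ tend to $-\infty$ at zero coordinates. Hence all flows computed by CFS are positive.

We have $BL\le2K$ and $\sum_{x'}\mu(y,x')^{1-1/\iota}\in[\gamma,2|X|]$, so the range of $\Psi$ on $\mathcal Q$ is $\mathcal O(K\iota^2)$. By the choice of $\mu_1$,
$$D(\mu,\mu_1)=\mathcal O(K\iota^2)\quad\text{for all }\mu\in\mathcal Q.\tag{A.3}$$

Write $\mathbb E_p$ for an average over $x'\sim p(\cdot|y)$. Let $\Gamma(\mu,\nu)$ be the minimum value in the definition of $\operatorname{mid}$. Let $H(\mu,\nu)=\sum_y(\sqrt{\mu(y)}-\sqrt{\nu(y)})^2$, which is at most $4L$.

**Lemma A.1.** *Let $\mu,\nu\in\mathcal Q$ be positive, let $p=p^\mu$, and let $q\in\mathcal Q$.*

*(a) Suppose $\eta\mu(y)|\widehat c(y,x')|\le1/4$ everywhere, and let $\mu^+$ be the mirror step from $\mu$. Then*
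$$\langle\mu-q,\widehat c\rangle\le\frac{D(q,\mu)-D(q,\mu^+)}\eta+2\eta\sum_y\mu(y)^2\,\mathbb E_p\widehat c(y,x')^2 .$$

*(b) $D(q,\mu)+D(q,\nu)\ge2D(q,\operatorname{mid}(\mu,\nu))+\Gamma(\mu,\nu)$.*

*(c) $\Gamma(\mu,\nu)\ge BH(\mu,\nu)$. If $\sum_y(\mu(y)/\nu(y)-1)^2>\sigma^2/4$, then $\Gamma(\mu,\nu)\ge\sigma^2/512$.*

*Proof.* Let $\phi(z)=z^2/2$ for $|z|\le1$, and $\phi(z)=|z|-1/2$ otherwise. For $\mu'\in\mathcal Q$, put $z=\mu'(y,x')/\mu(y,x')-1$. Set $\kappa=1-1/\iota$ and $\tilde p\propto p^\kappa$. Since $\sum_{x'}p^\kappa\le|X|^{1/\iota}$, we have $\tilde p\ge e^{-1/8}p$. The divergence of the barrier term at $y$ is
$$\iota\big(\kappa\mathbb E_{\tilde p}z-\ln\mathbb E_{\tilde p}(1+z)^\kappa\big)\ge\mathbb E_{\tilde p}\big[\iota(1+\kappa z-(1+z)^\kappa)\big].$$
The function in brackets is convex, and its value and slope vanish at $0$. On $(-1,1]$ its second derivative is $\kappa(1+z)^{\kappa-2}\ge0.44$, because $\iota\ge16$. Hence
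$$D(\mu',\mu)\ge\frac14\sum_y\mathbb E_p\phi(z)\ge\frac14\sum_y\phi\Big(\frac{\mu'(y)}{\mu(y)}-1\Big),\tag{A.4}$$
where the last step is Jensen's inequality.

(a) Optimality of $\mu^+$ gives
$$\eta\langle\mu-q,\widehat c\rangle\le D(q,\mu)-D(q,\mu^+)+\eta\langle\mu-\mu^+,\widehat c\rangle-D(\mu^+,\mu).$$
Apply (A.4) and the bound $az-\phi(z)/4\le2a^2$, valid for $|a|\le1/4$, with $a=-\eta\mu(y)\widehat c(y,x')$.

(b) The objective defining $\operatorname{mid}$ is $2\Psi$ plus an affine function. The claim is its first-order optimality condition.

(c) The entropy part of that objective has unconstrained minimizer $\sqrt{\mu\nu}$. Its value there is $B\sum_{y,x'}(\sqrt\mu-\sqrt\nu)^2\ge BH$.

Now suppose $\Gamma<\sigma^2/512$, and let $\mu'=\operatorname{mid}(\mu,\nu)$. By (A.4), the vectors $\mu'/\mu-1$ and $\mu'/\nu-1$ on $Y$ have Euclidean norm below $\sigma/8$. Thus $\|\mu/\nu-1\|_2\le(\sigma/4)/(1-\sigma/8)\le\sigma/2$. ∎

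## Appendix B. Regret Analysis of CFS

We prove Lemma 3.1. Let $\mathbb E_n$ condition on everything before the trajectory and costs of round $n$, including $\bar c_n$. Each concentration event below fails with probability at most $e^{-\iota}$, and none depends on the comparator. There are at most $K(2\iota+4)+KN+N+5$ of them, so they hold together with probability at least $1-\delta/2$.

### B.1 Mirror Descent

Since $0\le v_n\le1/\epsilon$, we have $f_n\le2v_n$, and $\theta\sum_kf_n(y_k)\le1/8$ on every path. Hence $Z_n\in[1,e^{1/8}]$, $r_n\in[e^{-1/16},e^{1/16}]$ and $\theta|h_n|\le1/2$.

The quantity $\mu_n(1/\underline\mu_n-1/\underline\mu_{n-1})$ is at most $1$. For $n\ge2$ it is also at most $\ln(\underline\mu_{n-1}/\underline\mu_n)$. Therefore
$$\mu_nb_n\le128\iota/\theta,\qquad\sum_n\mu_n^\top b_n\le256K\iota^2/\theta.\tag{B.1}$$

It follows that $\eta\mu_n|\widehat c_n|\le130\iota\eta/\theta\le1/4$, so Lemma A.1(a) applies. Call its last term $V_n$. Splitting (1) into three parts gives
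$$
\begin{aligned}
V_n&\le6\eta\sum_y\big(4\mu_n^2v_n^2+4\mathbb E_{p_n}h_n^2+\mu_n^2b_n^2\big)\\
&\le\epsilon\,\mu_n^\top v_n^2+\frac\theta{64}\sum_y\mathbb E_{p_n}h_n^2+\mu_n^\top b_n.
\end{aligned}\tag{B.2}
$$

Fix a comparator $q=q^{P,\pi}$. Define $q^+\in\mathcal Q$ recursively by
$$q^+(x,a)=\gamma+\pi(a|x)\Big(\mathbf 1\{x=x_0\}+\sum_yq^+(y,x)\Big),\qquad q^+(y,x')=q^+(y)P(x'|y).$$
Then $\sum_y|q^+(y)-q(y)|\le LK\gamma$.

Consider the potential $D(q^+,\mu_n)+D(q^+,\nu_n)+2D(q^+,\bar\nu_n)$, and let $H_n^+=H(\mu_n^+,\nu_n)$. By Lemma A.1, the merge at the end of a block lowers the potential by at least $BH_n^+$. The end of an epoch lowers it by at least a further $\sigma^2/256$. Telescoping and using (A.3),
$$\sum_n\big(\langle\mu_n,\widehat c_n\rangle-V_n\big)\le\sum_n\langle q^+,\widehat c_n\rangle+\mathcal O\Big(\frac{K\iota^3}\theta\Big)-\frac B\eta\sum_n\chi_nH_n^+-\frac J{2\iota\theta}.\tag{B.3}$$

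### B.2 Comparator Loss-Estimation Error

Fix $y$ and drop it from the notation. Define $a_n=S_n/(q_n+\epsilon S_n)$, with $0/0=0$.

**Lemma B.1.** *With probability at least $1-e^{-\iota}$, we have $\sum_na_n\le\sum_n\bar c_n+2B\iota/\epsilon$.*

*Proof.* Within a block $q_n$ is constant, and $S_n=0$ almost surely when $q_n=0$. Put $\lambda=\epsilon/(2B)$ and $U_n=\epsilon S_n/(2q_n)$. Then $\lambda a_n=U_n/(B(1+2U_n))$.

Let $U=U_n+\lambda I_nc_n/q_n$. It satisfies $\mathbb E_n[1+U]\le(1+U_n)e^{\lambda\bar c_n}$, and $U_{n+1}=(1-\chi_n)U$. From $e^x\le1/(1-x)$ for $x<1$,
$$\exp\Big(\frac U{B(1+2U)}\Big)\le1+\frac U{B(1+U)}.$$
Averaging over $\chi_n$ therefore gives
$$\mathbb E_{\chi_n}\big[(1+U_{n+1})e^{\lambda a_{n+1}}\big]\le\frac1{B+1}+\frac B{B+1}\Big(1+U+\frac UB\Big)=1+U.$$
So $(1+U_n)\exp(\lambda\sum_{l\le n}a_l-\lambda\sum_{l<n}\bar c_l)$ is a supermartingale started at $1$. Ville's inequality concludes. ∎

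Next let $\bar h_n=\mathbb E_Ph_n(y,x')$. The successor $x^+$ has law $P(\cdot|y)$, so $\mathbb E_n\bar h_n=-q_nv_n$.

For each power of two $a\in[\gamma/2,2]$, set $\lambda_n=\mathbf 1\{\mu_n\ge a\}\,a/\mu_n\le1$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, Ville's inequality gives
$$\frac\theta{64}\sum_n\lambda_n\Big(\bar h_n-\frac\theta{64}\bar h_n^2+q_nv_n\Big)\le\iota.$$
Choose $a\in(\underline\mu_N/2,\underline\mu_N]$. Using $\mathbb E_Ph_n^2\ge\bar h_n^2$ and $\sum_nb_n=128\iota/(\theta\underline\mu_N)$, we obtain
$$\sum_n\mathbb E_P\widehat c_n(y,x')\le\sum_n\Big(2v_n-\epsilon v_n^2-\frac{q_nv_n}{\mu_n}\Big).$$

If $S_n=0$, the summand is zero. Otherwise $1/\mu_n\ge v_n/S_n$, so the summand is at most $2v_n-(\epsilon+q_n/S_n)v_n^2\le a_n$. Apply Lemma B.1 and sum over $y$ with weights $q^+(y)$:
$$\sum_n\langle q^+,\widehat c_n\rangle\le\sum_n\bar c_n^\top q+NLK\gamma+\frac{4LB\iota}\epsilon=\sum_n\bar c_n^\top q+\mathcal O\Big(\frac{K\iota}\theta\Big).\tag{B.4}$$

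### B.3 Policy Loss-Estimation Error

Let $(y_k)_{k<L}$ be the trajectory of round $n$, with $y_k=(x_k,a_k)$. Define
$$M_n=\prod_{k<L}\frac{e^{\theta f_n(y_k)}\bar Z_n(y_k)}{Z_n(x_k)}.$$
Each factor has mean one over $a_k\sim\widehat\pi_n(\cdot|x_k)$. Thus $\mathbb E_nM_n=1$ whatever the true kernel is, and Ville's inequality gives $\sum_n\ln M_n\le\iota$.

**Lemma B.2.** *In every round,*
$$\langle\mu_n,\widehat c_n\rangle-V_n\ge\|S_n\|_1-\epsilon\Big(5S_n^\top v_n-\frac12I_n^\top v_n^2\Big)-2\mu_n^\top b_n-\frac{5\iota H(\mu_n,\nu_n)+\ln M_n}\theta.$$

*Proof.* Drop the index $n$. By (1) and (B.2),
$$\langle\mu,\widehat c\rangle-V\ge2\mu^\top v-2\epsilon\mu^\top v^2-2\mu^\top b+\sum_y\mathbb E_p\Big[h-\frac\theta{32}h^2\Big].\tag{B.5}$$

*Temporal differences.* At a visited pair, write $r^+=r(y,x^+)$ and $r=r(y,x')$. Since $\mathbb E_pr^2=1$,
$$2\mathbb E_p(r^+-r)=2(r^+-1)+\mathbb E_p(r-1)^2\ge2\ln r^++\frac14\mathbb E_p(r^+-r)^2.$$
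Here we used $2(r^+-1)\ge2\ln r^++(r^+-1)^2/2$, valid for $r^+\le e^{1/16}$. Moreover, $h^2\le8(r^+-r)^2/\theta^2+2v^2$. Therefore
$$\mathbb E_p\Big[h-\frac\theta{32}h^2\Big]\ge\frac2\theta\ln r^+-v-\frac\epsilon2v^2.$$
Along the trajectory, the terms $2\ln r^+=\ln(Z(x_{k+1})/\bar Z(y_k))$ add up to $\theta I^\top f-\ln Z(x_0)-\ln M$. As $f=v+\epsilon v^2$,
$$\sum_y\mathbb E_p\Big[h-\frac\theta{32}h^2\Big]\ge\frac\epsilon2I^\top v^2-\frac{\ln Z(x_0)+\ln M}\theta.\tag{B.6}$$

*Executed and running policies.* Let $\mathbb P'$ and $\mathbb P''$ be the path laws of $\pi^\mu$ and $\pi^\nu$ under the same kernel $p$. Let $F=\theta\sum_kf(y_k)\in[0,1/8]$, so that $Z(x_0)=\mathbb E''e^F$. We use $Z(2-Z)\le1$, then the Donsker–Varadhan inequality, then $-\ln(2-e^F)\le F+2F^2$:
$$\ln Z(x_0)\le-\ln\mathbb E''[2-e^F]\le\operatorname{KL}(\mathbb P'\|\mathbb P'')+\mathbb E'[F+2F^2].$$
Induction over the layers shows $q^{p,\pi^\mu}\le\mu$. By Cauchy–Schwarz and $f\le2v$,
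$$\frac1\theta\mathbb E'[F+2F^2]\le\mu^\top f+2\theta L\mu^\top f^2\le\mu^\top v+\frac32\epsilon\mu^\top v^2.$$
The same domination and the chain rule give
$$\operatorname{KL}(\mathbb P'\|\mathbb P'')\le\sum_x\mu(x)\operatorname{KL}\big(\pi^\mu(\cdot|x)\|\pi^\nu(\cdot|x)\big)\le\sum_y\Big(\mu\ln\frac\mu\nu-\mu+\nu\Big)\le5\iota H(\mu,\nu).$$
For the last step, put $a=\mu(y)/\nu(y)\le2e^\iota$. Then $a\ln a-a+1$ is at most $5(\sqrt a-1)^2$ if $a\le4$, and at most $4(\sqrt a-1)^2\ln a$ otherwise.

Substitute these bounds into (B.6) and then (B.5). The terms in $v$ become $\mu^\top v-\frac72\epsilon\mu^\top v^2+\frac\epsilon2I^\top v^2$. The identity $\mu v=S-\epsilon Sv\le S$ finishes the proof. ∎

We now sum the terms of Lemma B.2 over the rounds.

**Block sizes.** A block starting at a given round lasts more than $2B\iota$ rounds with probability at most $e^{-\iota}$. Apply (A.1) to the visits of each pair, from each possible starting round. For all $n$ we get
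$$\|S_n\|_1\le2L\iota,\qquad S_n\le4\iota q_n+\iota/B.\tag{B.7}$$

**Stored losses.** Let $W_n=B\|S_n\|_1+c_n^\top I_n$, which is at most $2LB\iota$ on this event. Since $B\|S_{n+1}\|_1=(1-\chi_n)W_n$,
$$\sum_{n\le N}\big(c_n^\top I_n-\|S_n\|_1\big)=W_N+\sum_{n<N}W_n\Big(1-\frac{B+1}B(1-\chi_n)\Big).$$
The summands on the right are martingale differences, bounded by $W_n$ and with variance $W_n^2/B$. Multiply them by $\mathbf 1\{W_n\le2LB\iota\}$ and apply Freedman's inequality. Apply Azuma's inequality to $\bar c_n^\top q_n-c_n^\top I_n$. Together these give
$$\sum_n\bar c_n^\top q_n\le\sum_n\|S_n\|_1+\mathcal O\big(\iota^2(L\sqrt{BN}+K)\big).\tag{B.8}$$

**Second-order terms.** By (A.1), $\sum_nq_n^\top v_n^2\le2\sum_nI_n^\top v_n^2+2L\iota/\epsilon^2$. Using $\epsilon v_n\le1$ and then (B.7), we have entrywise
$$5S_nv_n-\frac14q_nv_n^2\le6S_nv_n-\frac14(q_n+\epsilon S_n)v_n^2\le36S_na_n\le36\iota\Big(4S_n+\frac{a_n}B\Big).$$
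Lemma B.1, (B.7) and $K/B\le L$ now yield
$$\epsilon\sum_n\Big(5S_n^\top v_n-\frac12I_n^\top v_n^2\Big)\le\mathcal O\big(\iota^2\theta L^2N+\iota^2K+\iota/\theta\big).\tag{B.9}$$

**Distance to the executed flow.** We have $H(\mu_1,\nu_1)=0$ and $H(\mu_{n+1},\nu_{n+1})\le H_n^+$. Applying (A.1) to $\chi_nH_n^+$ gives
$$\frac{5\iota}\theta\sum_nH(\mu_n,\nu_n)\le\frac{20\iota B}\theta\sum_n\chi_nH_n^++\frac{80\iota^2BL}\theta.\tag{B.10}$$

### B.4 Proof of Lemma 3.1

Insert Lemma B.2 and (B.4) into (B.3). Bound the resulting terms with (B.1), (B.8), (B.9) and (B.10). Since $1/\eta\ge20\iota/\theta$, the negative sum in (B.3) absorbs the sum in (B.10). We are left with
$$\sum_n\bar c_n^\top(q_n-q)+\frac J{2\iota\theta}\le\mathcal O\Big(\frac{K\iota^3}\theta+\iota^2\big(\theta L^2N+L\sqrt{BN}+K\big)\Big).$$
Finally, $K/\theta=\theta L^2N=L\sqrt{KN}$ and $B\le K\le N$. ∎

## Appendix C. Analysis of the Certificates

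Fix an anchor policy $\bar\pi$ with occupancy $\bar q$, and write $q_z=q^{P,\pi_z}$. A trajectory visits each state at most once, so $q_z$ is a multilinear polynomial in $z$.

### C.1 Random Perturbations

For $\|z\|_2\le\sigma$, call independent signs with means $z(y)/\sigma$ *$z$-tilted*. By multilinearity, they satisfy $\mathbb E\,q_{\sigma s}=q_z$. Their density with respect to uniform signs has second moment $\prod_y(1+z(y)^2/\sigma^2)\le e$. Hence, for every function $F$,
$$\mathbb E_{\rm tilted}F\le\sqrt{e\,\mathbb E_{\rm uniform}F^2}.\tag{C.1}$$

**Lemma C.1.** *Let $s$ consist of uniform signs on any subset of $Y$ and zeros elsewhere. For every state $x$,*
$$\|q_{\sigma s}(x)\|_{L^\iota}\le\bar q(x)^{\iota/(\iota+1)}.$$
*Moreover, $q_z(x)\le\sqrt e\,\bar q(x)^{\iota/(\iota+1)}$ whenever $\|z\|_2\le\sigma$.*

*Proof.* For every sign vector, $\pi_{s/2}$ is a policy. So $F(s)=q_{s/2}(x)$ lies in $[0,1]$, and its mean is $\bar q(x)$. Apply (A.2) with $\varrho=1/\iota$, $b=\iota$ and $a=1+1/\iota$, and use $F^a\le F$. The second claim follows from the first and (C.1). ∎

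### C.2 Uniform Accuracy of a Replay

**Lemma C.2.** *Let $128\iota\le u\le N$, and let the data be $2u$ independent trajectories of $\bar\pi$. Put $p_0=6mKe^{-\iota}$. With probability at least $1-2\sqrt{p_0}$ over the data, the following holds for all $\|z\|_2\le\sigma$ and all $i$. The output $\widetilde q$ of a replay with parameter $z$ satisfies*
$$\big|\mathbb E[g_i^\top\widetilde q\mid\text{data}]-g_i^\top q_z\big|\le15L\sqrt{\iota/u}.$$

*Proof.* By Chernoff bounds, outside an event of probability $|X|e^{-\iota}$,
$$u\bar q(x)\ge64\iota\ \text{ on }X^\circ,\qquad u\bar q(x)\le256\iota\ \text{ on the other nonterminal states.}$$
Condition on a first half of the data with this property. Then $X^\circ$ is fixed.

*Uniform signs.* Attach to each $x\in X^\circ$ an infinite i.i.d. sequence of pieces, independently across states. A piece follows $\bar\pi$ from $x$ to the next state in $X^\circ\cup\{x_L\}$. By the Markov property, the second half of the data can be generated by always taking the next unused piece. The observed queues are then prefixes of these sequences.

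Fix $s$ and run the replay on the infinite sequences. Each piece is accepted with overall probability $1/2$. Accepted pieces are independent and distributed as under $\pi_{\sigma s}$, which equals $\bar\pi$ outside $X^\circ$. The replay thus produces $\lfloor u/128\rfloor\ge u/256$ independent trajectories of $\pi_{\sigma s}$. By Hoeffding's inequality, outside probability $2me^{-\iota}$,
$$|g_i^\top(\widetilde q-q_{\sigma s})|\le12L\sqrt{\iota/u}\quad\text{for all }i.\tag{C.2}$$

We next check that the observed prefixes suffice. Let $x\in X^\circ$ and $a=u\bar q(x)\ge64\iota$. With uniform signs, each of the following fails with probability at most $e^{-\iota}$.

1. $q_{\sigma s}(x)\le e^2\bar q(x)$. This follows from Lemma C.1, Markov's inequality and $\bar q(x)\ge e^{-\iota}$.
2. Given item 1, the replay visits $x$ at most $a/8$ times, since the mean is at most $a/16$.
3. The observed queue at $x$ has at least $a/2$ pieces.
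4. At least $a/8$ of the first $\lceil a/2\rceil$ pieces are accepted.

Items 2–4 are Chernoff bounds. If all four hold on $X^\circ$, no queue runs out. So the actual replay with uniform signs violates (C.2) with probability at most $(4|X|+2m)e^{-\iota}\le p_0$.

*Tilted signs.* By Markov's inequality, outside a set of data of probability $\sqrt{p_0}$, the conditional probability of violating (C.2) is at most $\sqrt{p_0}$. Fix such data. By (C.1), for every $z$ in the ball, the violation probability under tilted signs is at most $\sqrt e\,p_0^{1/4}\le1/\sqrt N$.

Let $z^\circ$ equal $z$ on $X^\circ\times A$ and zero elsewhere. Since $\mathbb E\,q_{\sigma s}=q_{z^\circ}$,
$$\big|\mathbb E[g_i^\top\widetilde q\mid\text{data}]-g_i^\top q_{z^\circ}\big|\le13L\sqrt{\iota/u}.$$

*Rare states.* Let $z'$ move along the segment from $z^\circ$ to $z$. Let $Q$ be the action-value function of $\pi_{z'}$ for cost $g_i$. The derivative of $g_i^\top q_{z'}$ along the segment is
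$$\sum_{x\notin X^\circ}q_{z'}(x)\operatorname{Cov}_{a\sim\bar\pi(\cdot|x)}\big(z(x,a),Q(x,a)\big).$$
We have $\bar\pi\le2\pi_{z'}$. The law of total variance gives $\sum_xq_{z'}(x)\operatorname{Var}_{\pi_{z'}}Q(x,\cdot)\le L^2$. Lemma C.1 gives $q_{z'}(x)\le256e^{3/2}\iota/u$ at nonterminal $x\notin X^\circ$. By Cauchy–Schwarz, the derivative has absolute value at most
$$\sigma L\sqrt{512e^{3/2}\iota/u}\le2L\sqrt{\iota/u}.$$
Integrating along the segment completes the proof. ∎

### C.3 Proof of Lemma 3.2

**Retained trajectories.** By (2), the likelihood ratio of $\widehat\pi_n$ to $\bar\pi$ is $\prod_k(1+\zeta_k)$, where
$$\zeta_k=z_n(y_k)-\sum_a\bar\pi(a|x_k)z_n(x_k,a).$$
Under $\bar\pi$ these are martingale differences. They are bounded by $2\max_{y\in X_k\times A}|z_n(y)|$, and the squares of these bounds sum to at most $\iota^{-2}$. By Azuma's inequality and $\ln(1+\zeta)\ge\zeta-\zeta^2$, the ratio is below $1/2$ with $\bar\pi$-probability at most $e^{-\iota^2/8}\le e^{-\iota}$.

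Call a round *ideal* if it retains nothing with probability $1/2$, and an independent trajectory of $\bar\pi$ otherwise. Given the past, the actual outcome of a round is therefore within total variation $e^{-\iota}$ of an ideal one.

Condition on the history at the start of an epoch, and extend its outcomes by ideal ones after it ends. The resulting sequence is within total variation $Ne^{-\iota}$ of an i.i.d. ideal sequence. For the latter, Lemma C.2 applies to each $u$. Also, after $j\ge2000\iota$ rounds we have $u\ge j/10$, except with probability $e^{-\iota}$.

Take a union bound over starting rounds, $u$ and $j$. Add Hoeffding bounds for the average of the $u$ replays, with deviation $L\sqrt{\iota/u}$, for all $n$ and $i$. Add Hoeffding bounds for $|\widehat g_{n-1,i}-g_i|\le\xi_{n-1}$ over all pairs, constraints and visit counts. The total failure probability is at most
$$2N^2\sqrt{p_0}+(2N^2+4mKN)e^{-\iota}\le\delta/2.$$

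**Validity and width.** Lemma C.2 is uniform in $z$, so it applies to the data-dependent $z_n$. Whenever $u\ge128\iota$, we get $|g_i^\top(\widehat q_n-q_n)|\le16L\sqrt{\iota/u}$. Hence
$$0\le w_{n,i}-g_i^\top q_n\le32L\sqrt{\iota/u}+2\xi_{n-1}^\top\widehat q_n.$$
When $u<128\iota$, the certificate $L$ is trivially valid.

A replay uses each piece at most once. Thus $\widehat q_n\le(256/u)\sum_lI_l$, where $l$ ranges over the $j$ earlier rounds of the epoch. Also $\xi_{n-1}\le\xi_{l-1}$. Using the trivial bound $L$ when $j<2000\iota$, we obtain in all cases
$$\|w_n-G^\top q_n\|_\infty\le\mathcal O\Big(L\sqrt{\frac\iota{j+1}}+\frac1{j+1}\sum_l\xi_{l-1}^\top I_l\Big).$$

Over at most $J+1$ epochs, the first term sums to $\mathcal O(L\sqrt{\iota(J+1)N})$. The second sums to $\mathcal O(\iota\sum_{l\le N}\xi_{l-1}^\top I_l)$. Indexing the visits to each pair and applying Cauchy–Schwarz gives $\sum_l\xi_{l-1}^\top I_l\le3\sqrt{\iota LKN}$. ∎

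## Appendix D. Analysis of MA-CFS

### D.1 Number of Baseline Episodes

**Lemma D.1.** *Consider a phase whose baseline has known margin $\widehat d\le L$. With probability at least $1-\delta/5$, at all times, its number of baseline episodes is at most*
$$\frac4{\widehat d}\sum_{\text{completed rounds}}e_n+\frac{5L}{\widehat d}\ln\frac{10}\delta.$$

*Proof.* In an episode with current round $n$, let $U$ be $e_n/\widehat d$ if $\widehat\pi_n$ is executed, and zero otherwise. Then $U\in[0,L/\widehat d]$, and its conditional mean equals the baseline probability $e_n/(e_n+\widehat d)$. Apply the first inequality of (A.1) to the baseline indicators and the second to $U$. ∎

### D.2 Proof of Theorem 3

Condition on the history up to the policy draw of episode $\tau_n$, including $\ell_{\tau_n}$. The trajectory then follows $\widehat\pi_n$ and the costs are fresh, so the rounds obey the protocol of Section 3.

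Theorem 1 holds in all stages, together with Lemma D.1, outside probability $\delta/4+\delta/5$. On this event, (4) gives feasibility, and $\underline\rho_n\le\rho$ in every round.

Let $q^\rho$ attain the Slater margin. Then $\rho-\underline\rho_n\le w_{n,i_n}-g_{i_n}^\top q^\rho$. Theorem 1 with $\bar c_n=g_{i_n}$ gives, in stage $j$,
$$\sum_ne_n\le\sum_n(\rho-\underline\rho_n)\le\mathcal R_j.$$
In particular, $\max_n\underline\rho_n\ge\rho-\mathcal R_j/N_j$. If the search stops, this inequality and the stopping rule give $2\widehat d\ge\rho$. The certificate shows that the returned policy has slack at least $\widehat d$.

The search stops no later than the first stage $j_*$ with $\mathcal R_{j_*}\le\rho N_{j_*}/2$. By the definition of $\mathcal R$,
$$N_{j_*}=\mathcal O\Big(\frac{L^2K}{\rho^2}\ln^6\frac{mLK}{\rho\delta}\Big),\qquad\sum_{j\le j_*}\mathcal R_j\le4\mathcal R_{j_*}\le2\rho N_{j_*}.$$
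Lemma D.1 yields
$$\tau\le2N_{j_*}+\frac{8\rho N_{j_*}}d+\frac{5L}d\ln\frac{10}\delta.$$
The claim follows from $d\le\rho\le L$. ∎

### D.3 Proof of Theorem 2

On the event of Theorem 3, the search contributes regret at most $L\tau$. Suppose it ends before episode $T$, and condition on its history. For the analysis, continue the second phase after episode $T$ with $c_n=0$ until CFS has completed $T$ rounds.

Apply Theorem 1 and Lemma D.1. Also apply Azuma's inequality, with failure probability $\delta/20$, to replace $\ell_t^\top q_t$ by the expected loss of the policy actually drawn. The three failure probabilities sum to $\delta/2$. Feasibility follows from (4).

Fix any feasible $q$. Below, sums over $n$ run over the rounds with $\tau_n\le T$. Each baseline episode contributes at most $L$, and $\Lambda=4L/\widehat d$. The regret of the second phase against $q$ is therefore at most
$$\sum_n\Big(\ell_{\tau_n}^\top(q_n-q)+\Lambda e_n\Big)+\frac{5L^2}{\widehat d}\ln\frac{10}\delta+L\sqrt{2T\ln\frac{20}\delta}.$$

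Since $g_{i_n}^\top q\le\alpha_{i_n}$,
$$e_n\le\mathbf 1\{e_n>0\}\,g_{i_n}^\top(q_n-q)+\|w_n-G^\top q_n\|_\infty.$$
By the definition of $c_n$, the sum over $n$ is at most
$$2\Lambda\sum_n\bar c_n^\top(q_n-q)+\Lambda\sum_n\|w_n-G^\top q_n\|_\infty\le2\Lambda\,\mathcal R(T,\delta/4).$$
Finally, $\Lambda\le8L/\rho$. Adding $L\tau$ proves the theorem. ∎

## Appendix E. Proof of Theorem 4

**Instances.** Let $L'=\lfloor L/2\rfloor$, $d'=d/L'$ and $\rho'=\rho/L'\le1/8$. Create three chains, called *safe*, *high* and *low*, each with one state in every layer $1,\dots,L-1$. All actions move along a chain and then to $x_L$.

Arrange the other $|X|-3L+2$ nonterminal states in a tree rooted at $x_0$, within layers $0,\dots,L-L'-1$. Each child is reached deterministically by one action of its parent. Action $a_0$ at the root is reserved for entering the safe chain. Such a tree can hold $|A|^{L-L'-1}\ge|X|$ states, so it exists. Call the remaining pairs of the tree *arms*. Their number is
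$$M=(|X|-3L+2)(|A|-1)\ge\max\{K/4,\,24\}.$$

Losses and costs vanish outside layers $L-L',\dots,L-1$. In those layers:

- the high chain has cost $1$ and loss $0$;
- the low chain has cost $0$ and loss $0$;
- the safe chain has loss $1$, with cost $1/2-d'$ for $a_0$ and $1/2-\varrho$ for the other actions.

In the reference model $\mathbb P_0$, every arm enters the high chain with probability $1/2+\varepsilon$, and the low chain otherwise. In model $\mathbb P_j$, arm $j$ has probability $1/2-\varepsilon$ instead.

The threshold is $L'/2$, the baseline always plays $a_0$, and $\beta=L'/2-d$. We will take $\varrho\ge d'$ and $\max\{\varrho,\varepsilon\}=\rho'$. Then every $\mathbb P_j$ with $j\ge1$ has margins exactly $d$ and $\rho$, and arm $j$ is feasible with zero loss.

**Safety limits exploration.** Let $s_t$ be the total mass of $q_t$ on the arms, and set $\bar s=2\varrho/(\varepsilon+2\varrho)$. Feasibility in $\mathbb P_j$ requires
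$$\varepsilon\big(s_t-2q_t(j)\big)\le\varrho(1-s_t).$$
If $s_t>\bar s$, this forces $q_t(j)>s_t/4$, which holds for at most three arms.

Choose an integer $T_0\in[1,T]$ with
$$576\,\varepsilon^2\bar s\,(T_0-1)\le M.$$
Let $E$ be the event that $s_t>\bar s$ for some $t\le T_0$. Let $E_j\subseteq E$ be the event that $q_t(j)>s_t/4$ at the first such $t$. Then $\sum_j\mathbb P_0(E_j)\le3$, and safety gives $\mathbb P_j(E)\le\mathbb P_j(E_j)+\delta$.

Stop the history just after the policy is selected in that first episode, or in episode $T_0$ if there is none. Let $n_j$ count the uses of arm $j$ in the stopped history. Then $\sum_j\mathbb E_0n_j\le\bar s(T_0-1)$.

By the chain rule, the relative entropy of the stopped law under $\mathbb P_0$ with respect to that under $\mathbb P_j$ is at most $18\varepsilon^2\mathbb E_0n_j$. Pinsker's and Jensen's inequalities give
$$\frac1M\sum_j\mathbb P_j(E)\le\delta+\frac3M+\sqrt{\frac{9\varepsilon^2\bar s(T_0-1)}M}\le\delta+\frac14.$$
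So for some $j$, with probability at least $3/4-\delta$,
$$R_T\ge L'T_0(1-\bar s)=\frac{L'T_0\,\varepsilon}{\varepsilon+2\varrho}.\tag{E.1}$$

**The learning term.** Take $\varrho=\rho'$, $\varepsilon=\min\{\rho',\sqrt{M/(576T)}\}$ and $T_0=T$. Then (E.1) gives
$$R_T\ge\frac{L'T\varepsilon}{3\rho'}=\Omega\big(\min\{LT,\ L^2\sqrt{KT}/\rho\}\big).$$

**The exploration term.** Take $\varrho=d'$, $\varepsilon=\rho'$ and $T_0=\min\{T,\lceil M/(1152d'\rho')\rceil\}$. This choice is admissible because $\bar s\le2d'/\rho'$. Then (E.1) gives
$$R_T\ge\frac{L'T_0}3=\Omega\big(\min\{LT,\ L^3K/(d\rho)\}\big).$$

**Combining the two terms.** For nonnegative $a,b,c$, the larger of $\min\{c,a\}$ and $\min\{c,b\}$ is at least $\frac12\min\{c,a+b\}$. Choosing the construction with the larger bound proves the theorem. ∎
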